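\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\mF}{\mathsf{F}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mD}{\mathsf{D}}
\DeclareMathOperator{\err}{err}

\title{Supermodular Similarities under Arbitrary Encodings:\\
A Sharp $\log\log$ Spectral Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a similarity admits a locality sensitive hash (LSH) does not depend on how its objects are written as sets, but whether it is supermodular in the symmetric difference does. We ask what supermodularity implies when the encoding can be chosen freely.
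We show that the spectral gap inequality obeyed by LSHable similarities holds for any $N$ equally weighted objects under any supermodular similarity, with a loss of $O(\log\log N)$, however large the base set. On a base set of $n$ elements the loss is $O(\log\log n)$, for any number of objects and any weights.
We show that both bounds are sharp, by constructing a metric supermodular similarity from an expander of large girth.
It follows that some $N$-point metrics are distorted by $\Omega(\log N/\log\log N)$ in every supermodular encoding.
It also follows that $\Theta(\log\log n)$ is the worst-case ratio of far to near distances that a data-dependent hash needs in order to tell near pairs from random pairs with constant additive advantage. These hashes are obtained by duality, and are not claimed to be efficient.
\end{abstract}

\section{Introduction}

A similarity $S$ is LSHable if there is a random hash function under which any two objects collide with probability equal to their similarity \cite{Charikar}. Berman and Blaschko \cite{BB} observed that, among the set similarities in common use, the LSHable ones are those for which every map $A\mapsto S(X,X\sd A)$ is decreasing and supermodular. They also found that the same similarity can have this property under one set encoding and lose it under another, and they asked when an LSHable similarity has a supermodular encoding \cite[Problems~3 and~5]{BB}.

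Their observation raises a question that comes before these problems: \emph{once the encoding is free, does supermodularity restrict a similarity at all?} We allow the objects to be arbitrary subsets of an arbitrarily large base set, and we allow any values on the unused sets. Every LSHable similarity on finitely many objects then has a supermodular encoding (Remark~\ref{rem:encoding}). If every metric had one too, the agreement between the two properties would be a feature of the usual encodings only.

We answer the question with the standard test that separates hashable similarities from general metrics \cite{LLR}. If $S$ is LSHable and the objects are placed on the vertices of an expander, then the mean of $1-S$ over all pairs is at most a constant times its mean over the edges. For a general metric on $N$ points this ratio can be of order $\log N$. We prove that for supermodular similarities its largest value has order exactly $\log\log N$ (key results~\ref{k:upper} and~\ref{k:lower}). Thus supermodularity is a strong restriction under every encoding (key result~\ref{k:enc}), and it implies a data-dependent form of hashability (key result~\ref{k:hash}). It is nevertheless weaker than LSHability by an unbounded factor, even on average.

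Inequalities of this type are known as nonlinear spectral gaps. They are dual to embeddings with small average distortion \cite{Rabinovich,NaorComparison}, and they underlie data-dependent hashing in general metric spaces \cite{ANNRW,KNT}. To our knowledge, the best bounds available in our setting were those inherited from larger classes. When $1-S$ is a metric, Bourgain's theorem \cite{Bourgain} gives a loss of $O(\log N)$, and hence $O(n)$. When $1-S$ is a submodular Hamming metric \cite{SHM}, it extends to an $n$-dimensional norm through the Lov\'asz extension \cite{Bach}, and Naor's average John theorem \cite{NaorJohn} gives $O(\log n)$. Our bound is exponentially smaller than each of these, and assumes neither the triangle inequality nor translation invariance. Its sharpness is claimed for general supermodular similarities, and not for the Hamming subclass. The LSH distortion of \cite{CKPT,CGKT} is a different quantity, which approximates $S$ itself multiplicatively on every pair.

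\subsection{Summary of Key Results}

Throughout, $n$ is the size of the base set and $N$ is the number of objects.
\begin{enumerate}
\item\label{k:upper} Every supermodular similarity satisfies the spectral gap inequality with loss $O(\log\log n)$, and with loss $O(\log\log N)$ on $N$ equally weighted objects (Theorem~\ref{thm:upper}).
\item\label{k:lower} For infinitely many $N$, a metric supermodular similarity with $n=6N$ attains both bounds up to a constant factor (Theorem~\ref{thm:lower}).
\item\label{k:enc} Some $N$-point metrics need distortion $\Omega(\log N/\log\log N)$ in every supermodular encoding (Corollary~\ref{cor:enc}). A weighted Hamming similarity always achieves $O(\log N)$.
\item\label{k:hash} The worst-case quadratic average distortion of $\sqrt{1-S}$ in Euclidean space is $\Theta(\sqrt{\log\log n})$ (Corollary~\ref{cor:avg}). Data-dependent hashes with constant additive advantage exist when the ratio of far to near distances is a large multiple of $\log\log n$, and need not exist when it is $o(\log\log n)$ (Corollary~\ref{cor:hash}).
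\end{enumerate}

Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:mixed} studies how the set functions attached to different base points constrain each other. Section~\ref{sec:gap} proves the two theorems, and Section~\ref{sec:lsh} derives the consequences for encodings and hashing.

\subsection{Open Problems}

The first problem concerns the gap left in key result~\ref{k:enc}.

\begin{problem}[Optimal distortion of supermodular encodings]
Does every $N$-point metric have a supermodular encoding with distortion $o(\log N)$?
\end{problem}

The construction behind Theorem~\ref{thm:lower} relies on the graph being a tree near each vertex, so it does not apply to general metrics. The second problem asks for a constructive form of key result~\ref{k:hash}, of the kind obtained for $\ell_p$ in \cite{KNT}.

\begin{problem}[Efficient hashing]
Given a dataset and oracle access to $S$, can hashes as in Corollary~\ref{cor:hash} be sampled and evaluated in polynomial time?
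\end{problem}

\section{Submodularity and Spectral Gaps}\label{sec:prelim}

Let $V$ be a base set with $n$ elements. For a set function $g$ we write $g(B\mid A)=g(A\cup B)-g(A)$. A \emph{polymatroid rank function} is a non-decreasing submodular $g$ with $g(\emptyset)=0$. If $g$ is one, so is $g(\cdot\mid A)$, and $g(B\mid A)$ is non-increasing in $A$. Submodularity can be checked on second-order differences \cite{Bach}. Logarithms are natural, and $x_+=\max(x,0)$.

\begin{definition}[Supermodular similarity \cite{BB}]\label{def:sup}
Let $S:\mathcal{P}(V)^2\to[0,1]$ be symmetric with $S(X,X)=1$, and put
\[
d=1-S,\qquad g_X(A)=d(X,X\sd A).
\]
Then $S$ is a \emph{supermodular similarity} if every $g_X$ is a polymatroid rank function. It is a \emph{metric supermodular similarity} if $d$ also satisfies the triangle inequality.
\end{definition}

We will use the following standard form of Shearer's inequality.

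\begin{lemma}\label{lem:shearer}
Let $g$ be a polymatroid rank function, and let the random set $U$ contain each element of $A$ with probability at least $p$. Then $\E\,g(U)\ge p\,g(A)$.
\end{lemma}
\begin{proof}
Order $A$, and let $A_{<i}$ be the set of predecessors of $i$. Then $g(U)\ge g(U\cap A)\ge\sum_{i\in U\cap A}g(\{i\}\mid A_{<i})$. Take expectations.
\end{proof}

\begin{definition}[Chain]
A \emph{chain} is a stochastic matrix $P$ on a finite set $\Omega$ with $|\Omega|\ge2$, reversible with respect to a positive probability vector $\pi$. Its second largest eigenvalue is $\lambda_2$, and $\pi_{\min}=\min_u\pi(u)$. We write $\E_P$ for expectation over $(u,v)$ with law $\pi(u)P(u,v)$, and $\E_\pi$ for expectation over independent $u,v\sim\pi$.
\end{definition}

Every map $\phi$ from $\Omega$ to a Euclidean space satisfies
\begin{equation}\label{eq:linear}
(1-\lambda_2)\,\E_\pi\|\phi(u)-\phi(v)\|^2\le\E_P\|\phi(u)-\phi(v)\|^2,
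\end{equation}
with equality for a second eigenfunction. If $S$ is LSHable, then $1-S$ is a squared Euclidean distance, as one sees by mapping each object to the indicator vector of its hash value. So $1-S$ obeys \eqref{eq:linear} with no loss.

\section{Mixed Differences of Supermodular Similarities}\label{sec:mixed}

In this section $S$ is any supermodular similarity. The functions $g_X$ are linked only by the symmetry of $d$. The triangle inequality can fail \cite{BB}, but a one-sided substitute holds.

\begin{proposition}[Relaxed triangle inequality]\label{prop:triangle}
For all $X,Y,Z$ we have $d(X,Z)\le 2d(X,Y)+d(Y,Z)$. Consequently $d(X_0,X_t)\le2\sum_{i=1}^t d(X_{i-1},X_i)$ for all $X_0,\dots,X_t$.
\end{proposition}
\begin{proof}
Let $W$ be the elementwise majority of $X,Y,Z$, and put $A=X\sd W$ and $B=Z\sd W$. These sets partition $X\sd Z$. Since $A\subseteq X\sd Y$ and $B\subseteq Z\sd Y$, monotonicity gives $d(X,W)\le d(X,Y)$ and $d(Z,W)\le d(Z,Y)$. With $W'=X\sd B$ we have $W\sd W'=A\cup B$, so
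\[
g_X(B)=g_{W'}(B)\le g_{W'}(A\cup B)=g_W(A\cup B)\le d(W,X)+d(W,Z).
\]
Hence $d(X,Z)\le g_X(A)+g_X(B)\le2d(X,W)+d(Z,W)$. The second claim follows by induction, keeping $Z=X_t$.
\end{proof}

\begin{definition}[Faces]
A \emph{face} is a family $I=[X_0,X_1]=\{X:X_0\subseteq X\subseteq X_1\}$. The elements of $A=X_1\setminus X_0$ are \emph{free} in $I$, and the others are \emph{fixed}. The face obtained by freeing the elements of $L$ is $I+L$. A \emph{random diagonal} of $I$ is a pair $(Z,W)$ with $Z$ uniform in $I$ and $W=Z\sd A$. The \emph{size} of $I$ is $F(I)=\E\,d(Z,W)$.
\end{definition}

For $X,Z\in I$, Proposition~\ref{prop:triangle} gives $g_Z(A)\le 2d(Z,X)+d(X,Z\sd A)\le3g_X(A)$. Therefore
\begin{equation}\label{eq:face}
g_Z(A)\le3g_X(A)\quad\text{and}\quad \tfrac13\,g_X(A)\le F(I)\le3g_X(A)\qquad(X,Z\in I).
\end{equation}

A marginal $g_Z(T\mid Z\sd W)$ is monotone as $W$ moves away from $Z$, but it need not be monotone as $Z$ moves away from $W$. The next quantity is monotone in both.

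\begin{definition}[Mixed difference]
If $Z$ and $W$ agree on $T$, let
\[
m_T(Z,W)=d(Z,W\sd T)+d(Z\sd T,W)-d(Z,W)-d(Z\sd T,W\sd T).
\]
If the elements of $T$ are fixed in $I$, let $m_T(I)=\E\,m_T(Z,W)$ for a random diagonal of $I$.
\end{definition}

To \emph{resolve} a disagreement $i\in Z\sd W$ is to change one of the two sets at $i$.

\begin{lemma}\label{lem:mixed}
\begin{enumerate}
\item[(a)] We have $m_T(Z,W)\ge g_Z(T\mid Z\sd W)\geq 0$, and resolving disagreements cannot decrease $m_T(Z,W)$. In particular $m_T(I)\le m_T(I')$ for faces $I'\subseteq I$.
\item[(b)] Let $T_1,\dots,T_k$ be disjoint with union $T$, and let $\sigma$ be a uniform subset of $\{1,\dots,k\}$. Given $X$, put
\[
Z_j=X\sd\bigcup_{l\in\sigma,\ l\ne j}T_l,\qquad W_j=X\sd\bigcup_{l\notin\sigma,\ l\ne j}T_l .
\]
Then $\sum_j\E\,m_{T_j}(Z_j,W_j)\le6g_X(T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By definition,
\begin{equation}\label{eq:mixed}
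m_T(Z,W)=g_Z(T\mid Z\sd W)+g_{Z\sd T}(T\mid Z\sd W).
\end{equation}
Both terms are non-negative, and neither decreases when $W$ is moved towards $Z$. Since $m_T(Z,W)=m_T(W,Z)$, we may also move $Z$ towards $W$. Resolving a random diagonal of $I$ to the values fixed in $I'$ gives a random diagonal of $I'$. This proves (a).

For (b), let $Z=X\sd\bigcup_{l\in\sigma}T_l$. Given $\sigma\setminus\{j\}$, this set is $Z_j$ or $Z_j\sd T_j$ with equal probability. By \eqref{eq:mixed}, submodularity and \eqref{eq:face}, the sum equals
\[
2\,\E\sum_j g_Z(T_j\mid T\setminus T_j)\le2\,\E\,g_Z(T)\le6g_X(T).\qedhere
\]
\end{proof}

We can now extend Shearer's inequality from a single base point to the sizes of faces.

\begin{proposition}[Freeing elements that are rarely fixed]\label{prop:free}
Let $X,L\subseteq V$ and let $k\ge1$ be an integer. Let $I$ be a random face containing $X$, in which each element of $L$ is fixed with probability at most $1/(2k)$. Then
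\[
\E\,[F(I+L)-F(I)]\le\frac{24}{k}\,g_X(L).
\]
\end{proposition}
\begin{proof}
Take independent copies $I_1,\dots,I_k$. Let $T_j$ be the set of elements of $L$ that are fixed in $I_j$, and let $U_j=T_j\setminus\bigcup_{l\ne j}T_l$. The sets $U_j$ are disjoint. Given $I_j$, each element of $T_j$ lies in $U_j$ with probability at least $1/2$. Let $U_j'$ be a uniform subset of $U_j$.

First condition on $I_j$, and let $A$ be its set of free elements. A random diagonal of $I_j+L$ is $(Z\sd T',W\sd T'')$, where $(Z,W)$ is a random diagonal of $I_j$ and $(T',T'')$ is an independent uniform partition of $T_j$. We have
\[
d(Z\sd T',W\sd T'')-d(Z,W)=g_Z(T''\mid A)+g_{W\sd T''}(T'\mid A\cup T'').
\]
Apply Lemma~\ref{lem:shearer} to these two terms, with the random sets $T''\cap U_j$ and $T'\cap U_j$, and then apply Lemma~\ref{lem:mixed}(a). This bounds the right side by twice the expectation, over $U_j$, of
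\[
m_{T''\cap U_j}(Z,W)+m_{T'\cap U_j}(W\sd T'',Z)\le m_{T''\cap U_j}(Z,W)+m_{T'\cap U_j}(Z,W).
\]
Each of $T'\cap U_j$ and $T''\cap U_j$ is a uniform subset of $U_j$. Hence
\begin{equation}\label{eq:freeone}
\E\,[F(I_j+L)-F(I_j)]\le4\,\E\,m_{U_j'}(I_j).
\end{equation}

Now condition on all of $I_1,\dots,I_k$, and fix $j$. For $l\ne j$ the elements of $U_l$ are free in $I_j$. Draw a random diagonal $(Z,W)$ of $I_j$ and an independent uniform $\sigma\subseteq\{1,\dots,k\}$. For $l\ne j$ we realize $U_l'$ as $U_l\cap(X\sd Z)$ if $l\in\sigma$, and as $U_l\cap(X\sd W)$ otherwise. We draw $U_j'$ independently. Then $U_1',\dots,U_k'$ and $\sigma$ are independent and uniform, so their joint law does not depend on $j$.

Resolve every disagreement outside $\bigcup_{l\ne j}U_l'$ in favor of $X$. This turns $(Z,W)$ into the pair $(Z_j,W_j)$ of Lemma~\ref{lem:mixed}(b) for the blocks $U_1',\dots,U_k'$. The two parts of that lemma give $\sum_j\E\,m_{U_j'}(I_j)\le6g_X(L)$. Summing \eqref{eq:freeone} over $j$ completes the proof.
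\end{proof}

\section{Spectral Gaps and Supermodularity}\label{sec:gap}

\subsection{The Spectral Inequality}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every supermodular similarity on $\mathcal{P}(V)$, every chain, and all sets $(X_u)_{u\in\Omega}$,
\[
(1-\lambda_2)\,\E_\pi\,d(X_u,X_v)\le C\log\log M\cdot\E_P\,d(X_u,X_v),
\qquad M=16+\min\{n,\,1/\pi_{\min}\}.
\]
\end{theorem}
\begin{proof}
We may assume $\lambda_2<1$. Taking the symmetric difference of all sets with one fixed set preserves Definition~\ref{def:sup}. As in Matou\v{s}ek's argument for $\ell_p$ \cite{Matousek}, we use this to center at the median. Thus we assume that $\Omega_i=\{u:i\in X_u\}$ has measure at most $1/2$ for every $i\in V$.

Let $\lambda\le1/4$ be a positive parameter. We will choose it with $\log(1/\lambda)=O(\log\log M)$. Put
\[
Q=\Big(\frac{\mathrm{Id}+P}{2}\Big)^t,\qquad t=\Big\lceil\frac{2\log(1/\lambda)}{1-\lambda_2}\Big\rceil,\qquad \varepsilon=\E_Q\,d(X_u,X_v).
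\]
On functions of mean zero, the eigenvalues of $Q$ lie in $[0,\lambda]$. Proposition~\ref{prop:triangle} gives $\varepsilon\le2t\,\E_P\,d(X_u,X_v)$. So it suffices to show that $\E_\pi\,d(X_u,X_v)=O(\varepsilon)$.

\emph{Making every element rare.}
Let $\Omega_i^0=\{u\in\Omega_i:Q(u,\Omega_i)>3/4\}$ and $Y_u=\{i:u\in\Omega_i^0\}$. The function $Q(\cdot,\Omega_i)$ has mean at most $1/2$ and variance at most $\lambda^2/4$. By Chebyshev's inequality,
\begin{equation}\label{eq:rare}
\pi(\Omega_i^0)\le4\lambda^2\le\lambda .
\end{equation}
For $v\sim Q(u,\cdot)$, each element of $X_u\setminus Y_u$ lies in $X_u\sd X_v$ with probability at least $1/4$. Lemma~\ref{lem:shearer}, applied to $g_{X_u}$, gives $\E_\pi\,d(X_u,Y_u)\le4\varepsilon$. Put $D=\E_\pi\,d(Y_u,\emptyset)$. By Proposition~\ref{prop:triangle},
\[
\E_Q\,d(Y_u,Y_v)\le18\varepsilon,\qquad \E_\pi\,d(X_u,X_v)\le16\varepsilon+4D.
\]
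By \eqref{eq:face} with base point $Y_u$,
\[
\Delta:=\E_Q\Big[F\big([\emptyset,Y_u\cup Y_v]\big)-F\big([Y_u\cap Y_v,Y_u\cup Y_v]\big)\Big]\ge\frac D3-54\varepsilon .
\]
It therefore suffices to prove $\Delta\le D/6$. We do so by freeing the elements of $Y_u\cap Y_v$ in a suitable order. There is one order for each term of the minimum defining $M$.

\emph{The bound in terms of $n$.}
Take $\lambda=1/(72(1+\log n))$, and order $V$ uniformly at random. Let $V_i$ consist of $i$ and its successors. Define
\[
c_u(i)=m_{\{i\}}\big([Y_u\cap V_i,Y_u]\big)\quad\text{for } i\in Y_u,\qquad c_u(i)=0\quad\text{otherwise}.
\]
Given the set of the first $p$ elements of $Y_u$, the last of them is uniform in that set. By Lemma~\ref{lem:mixed}(b) with singleton blocks, the expected value of $c_u$ at this element is at most $6d(Y_u,\emptyset)/p$. Hence $\E\sum_ic_u(i)\le6(1+\log n)D$.

Free the elements of $Y_u\cap Y_v$ one at a time in the chosen order. Just before $i$ is freed, the face is $I=[Y_u\cap Y_v\cap V_i,\,Y_u\cup Y_v]$. It contains the faces that define $c_u(i)$ and $c_v(i)$. A random diagonal $(Z,W)$ of $I$ has the same law as $(W,Z)$, so Lemma~\ref{lem:mixed}(a) gives
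\[
F(I+\{i\})-F(I)=\E\,g_Z(\{i\}\mid Z\sd W)\le m_{\{i\}}(I)\le\min\{c_u(i),c_v(i)\}.
\]
For $\Omega'\subseteq\Omega_i^0$, \eqref{eq:rare} gives $\Pr_Q[u,v\in\Omega']\le\pi(\Omega')^2+\lambda\pi(\Omega')\le2\lambda\pi(\Omega')$. Integrating over the level sets of $u\mapsto c_u(i)$ yields $\E_Q\min\{c_u(i),c_v(i)\}\le2\lambda\,\E_\pi c_u(i)$. Therefore $\Delta\le12\lambda(1+\log n)D=D/6$.

\emph{The bound in terms of $\pi_{\min}$.}
Take $\ell=\lceil\log_2(1/\pi_{\min})\rceil$, $k=288\ell$ and $\lambda=1/(7k)$. Define
\[
\Omega_i^{r+1}=\{u\in\Omega_i^r:Q(u,\Omega_i^r)>1/(2k)\},\qquad Y_u^r=\{i:u\in\Omega_i^r\}.
\]
By \eqref{eq:rare}, the mean square of $Q(\cdot,\Omega_i^r)$ is at most $\pi(\Omega_i^r)^2+\lambda^2\pi(\Omega_i^r)\le5\lambda^2\pi(\Omega_i^r)$. Markov's inequality gives
\[
\pi(\Omega_i^{r+1})\le20k^2\lambda^2\,\pi(\Omega_i^r)\le\tfrac12\pi(\Omega_i^r).
\]
Thus $\pi(\Omega_i^\ell)<\pi_{\min}$, and $Y_u^\ell=\emptyset$ for every $u$.

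Keep the top of the face equal to $Y_u\cup Y_v$. In round $r=0,\dots,\ell-1$, lower its bottom in two steps:
\[
Y_u^r\cap Y_v^r\ \longrightarrow\ Y_u^{r+1}\cap Y_v^r\ \longrightarrow\ Y_u^{r+1}\cap Y_v^{r+1}.
\]
For the first step, condition on $u$. The face contains $Y_u$, and the step frees $L=Y_u^r\setminus Y_u^{r+1}$. An element $i\in L$ is fixed before the step only if $v\in\Omega_i^r$, which has probability at most $1/(2k)$. By Proposition~\ref{prop:free}, the expected increase of $F$ is at most $24\,d(Y_u,\emptyset)/k$. Since $Q$ is reversible, the same argument applies to the second step after conditioning on $v$. Hence $\Delta\le48\ell D/k=D/6$.
\end{proof}

The rest of this section proves that the factor $\log\log M$ is needed.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for infinitely many $N$, the following exist:
\begin{itemize}
\item a $6$-regular graph on $N$ vertices, whose random walk has all nontrivial eigenvalues in $[-3/4,3/4]$;
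\item a metric supermodular similarity $S$ on a base set of $n=6N$ elements;
\item a set $X_u$ for each vertex $u$.
\end{itemize}
They satisfy $S(X_u,X_v)\ge1-C/\log\log N$ on every edge, and for each $u$ we have $S(X_u,X_v)=0$ for all but at most $\sqrt N$ vertices $v$.
\end{theorem}

We start from the classical encoding of a tree, in which a vertex is represented by orienting every edge towards it. Adjacent vertices then differ on one edge. In a finite graph of large girth the orientation must stop at some radius, and adjacent vertices also differ on many edges at that radius. The similarity should ignore these differences, so the weight of an edge has to depend on the current position in the graph. We first show how to vary weights while keeping both symmetry and supermodularity.

\subsection{Supermodular Kernels with Varying Weights}\label{sec:kernel}

Fix $\Lambda=e^\kappa\ge2$, an integer $K\ge1$, and $\tau\ge7\kappa K$. Implicit constants in this subsection depend only on $\Lambda$. Let $E$ and $L$ be finite sets. For each $q\subseteq E$ let $w_q$ be a positive weight function on $L$, extended additively to subsets, and assume
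\begin{equation}\label{eq:slow}
w_{q'}\le\Lambda w_q\qquad\text{whenever }|q\sd q'|=1 .
\end{equation}
For $q,q'\subseteq E$ and $X,Y\subseteq L$ with $X\cup Y\ne\emptyset$, put
\begin{gather*}
j=|q\sd q'|,\qquad s=(K-j)_+,\qquad a=w_{q'}(X),\qquad b=w_q(Y),\\
w=\Lambda^j(w_q+w_{q'}),\qquad U=w(X\cup Y).
\end{gather*}
We compare $(q,X)$ with $(q',Y)$. Each set is measured with the weights of the \emph{other} argument, so that changing $q'$ does not change the weight of an element added to $Y$. Define
\begin{align*}
\mathcal{D}_s&=\{(\alpha,\beta)\in\mathbb{R}^2:\ |\alpha-\beta|\le\kappa s,\ \ \alpha+\beta\ge-2\tau-\kappa s\},\\
\Psi&=\iint_{\mathcal{D}_s}(1-ae^\alpha-be^\beta)_+^2\,d\alpha\,d\beta,\\
\Gamma&=\theta^j\Big(1+\frac{w(X\cap Y)}{U}\Big)\chi(U),\qquad \chi(U)=(1-e^{-2\tau}U)_+,\qquad\theta=\frac1{8\Lambda^4}.
\end{align*}
Both $\Psi$ and $\Gamma$ are non-negative and symmetric in the two arguments. The main term is $\Psi$. The Jaccard-like term $\Gamma$ corrects the differences of $\Psi$ that have the wrong sign, and the size of the correction does not grow with $\tau$.

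\begin{proposition}\label{prop:kernel}
There is a constant $B$, depending only on $\Lambda$, such that $\Sigma=\Psi+B^K\Gamma$ has the following properties.
\begin{enumerate}
\item[(a)] For fixed $(q,X)$ with $X\ne\emptyset$, it is non-increasing and supermodular as a set function of $(q\sd q',X\sd Y)$.
\item[(b)] If $\Sigma>0$, then $w_q(X\cup Y)<e^{2\tau}$.
\item[(c)] $\big|\Sigma-2\kappa s\,(\tau-\log(a+b))_+\big|\le3B^K$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Estimates for $\Psi$.}
Use the coordinates $\alpha-\beta$ and $\gamma=(\alpha+\beta)/2$, whose Jacobian is $1$. For fixed $\alpha-\beta$ the integrand is $(1-ze^\gamma)_+^2$, where $|\log z-\log(a+b)|\le\kappa K/2$. Its integral over $\gamma\ge-\tau-\kappa s/2$ is within $2$ of $(\tau+\kappa s/2-\log z)_+$. Hence
\begin{equation}\label{eq:psi}
\Psi=2\kappa s\,(\tau-\log(a+b))_++O(K^2).
\end{equation}
Since $0\le\Gamma\le2$, this gives (c) for large $B$.

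On $\mathcal{D}_s$ the integrand vanishes unless $e^\beta<\Lambda^K/(a+b)$. For each $\beta$, the range of $\alpha$ has length at most $2\kappa K$. Differentiating under the integral gives
\begin{equation}\label{eq:deriv}
|\partial_b^p\Psi|\le4\kappa K\Lambda^{pK}(a+b)^{-p}\qquad(p=1,2).
\end{equation}
If $j<K$, then $a\ge\Lambda^{-K}w_q(X)$ and $w_q\le w\le2\Lambda^{2K}w_q$. So
\begin{equation}\label{eq:U}
a+w_q(Y\setminus X)\ge U/(2\Lambda^{3K}).
\end{equation}
On $\mathcal{D}_s$ we have $\min(\alpha,\beta)\ge-\tau-\kappa K$. Thus $\Psi>0$ forces $j<K$ and $a+b<\Lambda^Ke^\tau$, and by \eqref{eq:U} it forces
\begin{equation}\label{eq:active}
j<K\qquad\text{and}\qquad U\le2\Lambda^{4K}e^\tau\le e^{2\tau}/4 .
\end{equation}
Also, $\Gamma>0$ forces $U<e^{2\tau}$. This proves (b).

For (a), there are three kinds of \emph{move} that enlarge the symmetric difference:
\begin{itemize}
\item[$\mF$:] flip in $q'$ an element on which $q$ and $q'$ agree;
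\item[$\mA$:] add to $Y$ an element $k\notin X\cup Y$;
\item[$\mD$:] delete from $Y$ an element $i\in X\cap Y$.
\end{itemize}
Write $\nabla f$ for the value of $f$ before a move minus its value afterwards. We must show that $\nabla\Sigma\ge0$ for every move, and that $\nabla\nabla'\Sigma\ge0$ for every two distinct moves. A flip replaces $w$ by some $w'$ with $w\le w'\le\Lambda^2w$. In particular, no move decreases $j$ or $U$.

\emph{Differences of $\Gamma$.}
The functions $\chi$ and $\psi(U)=\chi(U)/U=(1/U-e^{-2\tau})_+$ are convex and non-increasing, and $\Gamma=\theta^j\big(\chi(U)+w(X\cap Y)\psi(U)\big)$. Hence $\nabla_\mA\Gamma\ge0$, $\nabla_\mA\nabla_\mA\Gamma\ge0$, $\nabla_\mD\nabla_\mD\Gamma=0$, and
\begin{equation}\label{eq:gammaD}
\nabla_\mD\Gamma=\theta^jw(i)\psi(U),\qquad
\nabla_\mA\nabla_\mD\Gamma=\theta^jw(i)\big(\psi(U)-\psi(U+w(k))\big).
\end{equation}
If $f$ is convex and non-increasing, $U'\ge U$ and $0\le x'\le\Lambda^2x$, then
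\[
f(U')-f(U'+x')\le\Lambda^2\big(f(U)-f(U+x)\big).
\]
So a flip multiplies $\Gamma$, $\nabla_\mD\Gamma$ and $\nabla_\mA\Gamma$ by at most $2\theta$, $\Lambda^2\theta$ and $\Lambda^4\theta$ respectively. Each factor is at most $1/4$. Therefore $\nabla_\mF\Gamma\ge0$, $\nabla_\mF\nabla_\mA\Gamma\ge0$, and
\begin{equation}\label{eq:gammaF}
\nabla_\mF\nabla_\mD\Gamma\ge\tfrac34\nabla_\mD\Gamma,\qquad \nabla_\mF\nabla_\mF\Gamma\ge\tfrac12\Gamma .
\end{equation}
Thus all first and second differences of $\Gamma$ are non-negative.

\emph{Differences of $\Psi$ with the right sign.}
Additions and deletions change only $b$, and the integrand is convex and non-increasing in $b$. So $\nabla_\mA\Psi$, $\nabla_\mA\nabla_\mA\Psi$ and $\nabla_\mD\nabla_\mD\Psi$ are non-negative.

If $s=0$, then $\Psi$ vanishes before and after all moves. If $s\ge1$, a flip replaces $s$ by $s-1$ and $a$ by $ae^x$ with $|x|\le\kappa$, and it leaves $b$ unchanged. After translating $\alpha$, this amounts to keeping the integrand and shrinking the domain to $\mathcal{D}_{s-1}+(x,0)\subseteq\mathcal{D}_s$. Both $\Psi$ and $\nabla_\mA\Psi$ are integrals of non-negative functions. Hence $\nabla_\mF\Psi\ge0$ and $\nabla_\mF\nabla_\mA\Psi\ge0$.

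\emph{The four remaining differences.}
We may assume that $\Psi$ is nonzero at one of the configurations involved. No move decreases $j$ or $U$, so \eqref{eq:active} holds at the starting configuration. There $\chi(U)\ge3/4$ and $\psi(U)\ge3/(4U)$. Put $H=1/U-1/(U+w(k))$, so that
\[
\psi(U)-\psi(U+w(k))=\min\{H,\psi(U)\}\ge3H/4 .
\]
We claim the following lower bounds.
\[
\begin{array}{c|c|c}
\text{difference}&\text{of }\Psi&\text{of }\Gamma\\ \hline
\nabla_\mD&-2^{O(K)}\,w(i)/U&\tfrac34\theta^K\,w(i)/U\\[2pt]
\nabla_\mF\nabla_\mD&-2^{O(K)}\,w(i)/U&\tfrac9{16}\theta^K\,w(i)/U\\[2pt]
\nabla_\mA\nabla_\mD&-2^{O(K)}\,w(i)H&\tfrac34\theta^K\,w(i)H\\[2pt]
\nabla_\mF\nabla_\mF&-O(K^2)&\tfrac38\theta^K
\end{array}
\]
The last column follows from \eqref{eq:gammaD} and \eqref{eq:gammaF}.

For $\Psi$, the first row follows from \eqref{eq:deriv} and \eqref{eq:U}, because $b-w_q(i)\ge w_q(Y\setminus X)$. The second row follows from the first: $\nabla_\mD\Psi\le0$ after the flip, so $\nabla_\mF\nabla_\mD\Psi\ge\nabla_\mD\Psi$. For the third row, \eqref{eq:deriv} and \eqref{eq:U} give
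\[
-\nabla_\mA\nabla_\mD\Psi=\int_0^{w_q(i)}\!\!\int_0^{w_q(k)}\partial_b^2\Psi(a,b-x+y)\,dy\,dx
\le2^{O(K)}w(i)\int_0^{w(k)}\frac{dy}{(U+y)^2},
\]
and the last integral equals $H$. The fourth row follows from \eqref{eq:psi}, because $(K-j)_+$ is convex in $j$ and two flips change $\log(a+b)$ by at most $2\kappa$.

For $B$ large enough, $B^K$ times the last column outweighs the middle column in every row. This proves (a).
\end{proof}

\subsection{A Supermodular Similarity on an Expander}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For infinitely many $N$, Lubotzky, Phillips and Sarnak \cite{LPS} construct a $6$-regular graph on $N$ vertices with girth at least $\frac23\log_5N$, whose random walk has all nontrivial eigenvalues at most $\sqrt5/3<3/4$ in absolute value. Take such a graph with $N$ large. Let $\delta$ be its metric, and let $R=\lfloor\frac1{100}\log_5N\rfloor$. Every path of length at most $30R$ is then the unique geodesic between its ends.

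Let $V$ be the set of the $n=6N$ arcs (directed edges) $(x,y)$, and put
\[
X_u=\{(x,y)\in V:\ \delta(u,y)<\delta(u,x)\le20R\}.
\]
Fix an absolute constant $\Lambda=e^\kappa\ge2$ with $\Lambda^R\ge n^3$. Put $\tau=\log n$ and $K=\lfloor c_0\log\tau\rfloor$, where $c_0>0$ is a small absolute constant.

\emph{Local faces.}
For a vertex $o$, let $H_o$ be the smallest face containing all $X_u$ with $\delta(o,u)\le R$. Call an arc \emph{inner} for $o$ if both its ends are within distance $R$ of $o$. Inner arcs are free in $H_o$, because $(x,y)\in X_y\setminus X_x$.

Suppose that $(x,y)$ is not inner. If $\delta(o,x)>21R$, it belongs to no set of $H_o$. Otherwise, in the tree around $o$, every $u$ with $\delta(o,u)\le R$ lies on the same side of this edge as $o$. We obtain:
\begin{enumerate}
\item[(i)] A non-inner arc $(x,y)$ is fixed in $H_o$ if $\delta(o,x)\le19R$. It belongs to no set of $H_o$ if $\delta(o,y)>\delta(o,x)$.
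\end{enumerate}
For $A\subseteq V$, let $|A|_v$ count the arcs $(x,y)\in A$ with $\delta(v,x)\le10R$, and let $\err_v(X)=|X\sd X_v|_v$. Property (i) has three consequences.
\begin{enumerate}
\item[(ii)] \emph{If $H_o\cap H_v\ne\emptyset$, then $\delta(o,v)\le2R$.} Otherwise take the arc $(x,y)$ of a geodesic from $o$ to $v$ with $\delta(y,v)=R$. It belongs to every set of $H_v$ and to no set of $H_o$.
\item[(iii)] \emph{If $X\in H_o$ and $\err_v(X)<R$, then $\delta(o,v)<2R$.} Otherwise the last $R$ arcs of a geodesic from $o$ to $v$ lie in $X_v\setminus X$.
\item[(iv)] \emph{If $X,Y\in H_o$ and $\delta(o,v)\le2R$, then $|X\sd Y|_v$ is the number of arcs of $X\sd Y$ that are inner for $o$.} Indeed, $|\cdot|_v$ counts all inner arcs, and the other arcs it counts are fixed in $H_o$.
\end{enumerate}
By (ii) and (iv), the number $j(X,Y)=|X\sd Y|_o$ is the same for all $o$ with $X,Y\in H_o$.

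\emph{Weights.}
Let $L=V\times\{0,1\}$, and represent $X\subseteq V$ by $\bar X=\{(e,[e\in X]):e\in V\}\subseteq L$. For $l\in L$ let $\rho_v(l)=\min\{\delta(v,u):l\in\bar X_u\}$. Then $X\in H_o$ if and only if $\rho_o(l)\le R$ for all $l\in\bar X$. Define
\[
\eta_X(l)=\min\Big\{R,\ \min_v\big(\rho_v(l)+\err_v(X)\big)\Big\},\qquad w_X(l)=\Lambda^{\eta_X(l)}/n .
\]
For $X,Y\in H_o$, (iii) shows that only vertices $v$ within distance $2R$ of $o$ matter in this minimum. Then (iv) gives $|\eta_X(l)-\eta_Y(l)|\le j(X,Y)$. Let $E$ be the set of inner arcs for $o$. On $H_o$, the weight function $w_X$ therefore depends only on $q=X\cap E$, and it satisfies \eqref{eq:slow}.

If $X,Y\in H_o$, let $\Sigma(X,Y)$ be the kernel of Proposition~\ref{prop:kernel} evaluated at $(X\cap E,\bar X)$ and $(Y\cap E,\bar Y)$. Its formula involves only $j(X,Y)$, $w_X$, $w_Y$, $\bar X$ and $\bar Y$, so it does not depend on $o$. If no $H_o$ contains both sets, let $\Sigma(X,Y)=0$. This defines a symmetric kernel on $\mathcal{P}(V)$.

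\emph{Each base point sees one face.}
Let $o(X)$ be a vertex $z$ minimizing $\err_z(X)$. We claim that
\begin{equation}\label{eq:oneface}
\Sigma(X,Y)>0\quad\Longrightarrow\quad X,Y\in H_{o(X)} .
\end{equation}
Suppose that $\Sigma(X,Y)>0$, and let $l\in\bar X\cup\bar Y$ and $z=o(X)$. By Proposition~\ref{prop:kernel}(b) we have $w_X(l)<n^2$, so $\eta_X(l)<R$. Choose $v$ with $\rho_v(l)+\err_v(X)<R$. The set $X$ lies in some local face, and $\err_z(X)\le\err_v(X)<R$. So (iii) gives $\delta(v,z)<4R$.

Both arcs of every edge on the geodesic from $v$ to $z$ lie in $X_v\sd X_z$. Hence
\[
2\delta(v,z)\le\err_v(X)+\err_z(X)\le2\err_v(X).
\]
It follows that $\rho_z(l)\le\rho_v(l)+\err_v(X)<R$, which proves \eqref{eq:oneface}.

\emph{Supermodularity.}
Fix $X$ such that $\Sigma(X,\cdot)$ is not identically zero, and let $A_0$ be the set of free elements of $H_{o(X)}$. Adding an arc of $A_0$ to $X\sd Y$ performs one deletion, one addition and, if the arc is inner, one flip. Distinct arcs give disjoint groups of moves. By Proposition~\ref{prop:kernel}(a), the function $A\mapsto\Sigma(X,X\sd(A\cap A_0))$ is non-negative, non-increasing and supermodular.

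The indicator $[A\subseteq A_0]$ has the same three properties, and products preserve them \cite[Lemma~1]{BB}. By \eqref{eq:oneface}, the product of these two functions is $A\mapsto\Sigma(X,X\sd A)$.

\emph{Normalization.}
Since $w_X(\bar X)\ge1$, the number $\xi(X)=\big(1-\tau^{-1}\log w_X(\bar X)\big)_+$ lies in $[0,1]$. On each $H_o$ put
\[
S_0(X,Y)=\big(1-j(X,Y)/K\big)_+\min\{\xi(X),\xi(Y)\}.
\]
If $j<K$, then $\log(a+b)=\max\{\log w_X(\bar X),\log w_Y(\bar Y)\}+O(K)$. For $c_0$ small and $N$ large, Proposition~\ref{prop:kernel}(c) therefore gives
\begin{equation}\label{eq:approx}
|\Sigma-2\kappa K\tau S_0|\le3B^K+O(K^2)\le\tau\qquad\text{on each }H_o .
\end{equation}
Define
\[
S(X,X)=1,\qquad S(X,Y)=\frac{\Sigma(X,Y)}{(2\kappa K+3)\tau}\quad(X\ne Y).
\]
By \eqref{eq:approx}, the fraction is less than $1$ for all $X$ and $Y$. Raising the value at the empty set preserves monotonicity and supermodularity. So $S$ is a supermodular similarity.

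\emph{The triangle inequality.}
We must show that $S(X,Y)+S(Y,Z)\le1+S(X,Z)$. We may assume that the three sets are distinct and that both terms on the left are positive. By \eqref{eq:oneface}, all three sets then lie in $H_{o(Y)}$. On this face
\[
S_0(X,Y)=\int_0^1\big(1-j(X,Y)/K\big)_+\,[\xi(X)\ge x]\,[\xi(Y)\ge x]\,dx .
\]
Each integrand satisfies the required inequality, because $\min\{j/K,1\}$ is a pseudometric. Hence so does $S_0$. By \eqref{eq:approx},
\[
\Sigma(X,Y)+\Sigma(Y,Z)\le(2\kappa K+3)\tau+\Sigma(X,Z),
\]
which is the inequality for $S$.

\emph{Values on the graph.}
We have $\eta_{X_u}(l)=0$ for $l\in\bar X_u$, so $\xi(X_u)=1$. If $u$ and $v$ are adjacent, then $X_u,X_v\in H_u$ and $j(X_u,X_v)=2$. So \eqref{eq:approx} gives
\[
S(X_u,X_v)\ge\frac{2\kappa(K-2)-1}{2\kappa K+3}=1-O\Big(\frac1{\log\log N}\Big).
\]
Finally, if $S(X_u,X_v)>0$, then some $H_o$ meets both $H_u$ and $H_v$. By (ii), $\delta(u,v)\le4R$. For each $u$ there are at most $2\cdot5^{4R}\le\sqrt N$ such vertices $v$.
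\end{proof}

\section{Encodings and Locality Sensitive Hashability}\label{sec:lsh}

\subsection{Supermodular Encodings of Metrics}

\begin{definition}[Supermodular encoding]
A \emph{supermodular encoding} of a finite metric space $(\mathcal{X},\delta)$ with distortion $D$ consists of a supermodular similarity on any finite base set, sets $(X_u)_{u\in\mathcal{X}}$, and a scale $\beta>0$, such that
\[
\delta(u,v)/D\le\beta\,d(X_u,X_v)\le\delta(u,v)\qquad(u,v\in\mathcal{X}).
\]
\end{definition}

\begin{remark}\label{rem:encoding}
An LSHable similarity on finitely many objects has an exact supermodular encoding. We may assume that there are finitely many hash functions $h$. Encode $u$ as the set of pairs $(h,h(u))$, and let $g(A)$ be the probability that $A$ contains a pair whose first entry is the random hash $h$. This is a coverage function, and $g(X_u\sd X_v)=\Pr[h(u)\ne h(v)]$.
\end{remark}

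\begin{corollary}\label{cor:enc}
Every $N$-point metric has a supermodular encoding with distortion $O(\log N)$. For a regular graph on $N$ vertices with bounded degree and spectral gap bounded below, every supermodular encoding of its metric has distortion $\Omega(\log N/\log\log N)$.
\end{corollary}
\begin{proof}
Every $N$-point metric embeds in $\ell_1$ with distortion $O(\log N)$ \cite{Bourgain}, and finite subsets of $\ell_1$ are isometric to subsets of weighted Hamming cubes. For the lower bound, let $P$ be the random walk on the graph. Then $\E_P\,\delta=1$, and the degree bound gives $\E_\pi\,\delta=\Omega(\log N)$. Theorem~\ref{thm:upper} with $\pi_{\min}=1/N$ gives $\E_\pi\,\delta/D=O(\log\log N)$.
\end{proof}

\subsection{Hashability on Average}

The next two corollaries apply known duality arguments to Theorem~\ref{thm:upper}. The first argument is Naor's \cite{NaorComparison,NaorJohn}, and the second is that of Andoni et al.\ \cite{ANNRW}. We include them because $d$ need not be a metric. We assume $n\ge16$.

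\begin{corollary}[Average distortion]\label{cor:avg}
For every supermodular similarity and every distribution $\mu$ on $\mathcal{P}(V)$, there is a map $\phi$ into Euclidean space such that
\[
\|\phi(X)-\phi(Y)\|^2\le d(X,Y)\ \text{ for all }X,Y,\qquad
\E_\mu\|\phi(X)-\phi(Y)\|^2\ge\frac{\E_\mu\,d(X,Y)}{O(\log\log n)} .
\]
Here $X,Y\sim\mu$ are independent. For infinitely many $n$, the order $\log\log n$ cannot be improved.
\end{corollary}
\begin{proof}
By compactness we may assume that $\mu$ has full support. Let $\alpha=C\log\log(16+n)$, with $C$ as in Theorem~\ref{thm:upper}. The squared Euclidean distance matrices $e$ with $\E_\mu e=\E_\mu d/\alpha$ form a compact convex set. Suppose that none of them satisfies $e\le d$ entrywise. Separation gives symmetric weights $\nu\ge0$ with $\langle\nu,e\rangle>\langle\nu,d\rangle$ for all such $e$.

After scaling $\nu$ down and adding loops, $P(X,Y)=\nu(X,Y)/\mu(X)$ is a chain. Taking $e$ from a second eigenfunction gives $(1-\lambda_2)\E_\mu d/\alpha>\E_P\,d$, contrary to Theorem~\ref{thm:upper}. Sharpness follows by applying \eqref{eq:linear} to the sets of Theorem~\ref{thm:lower}.
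\end{proof}

Say that $\mu$ is \emph{dispersed at scale $x$} if independent $X,Y\sim\mu$ satisfy $d(X,Y)\ge x$ with probability at least $1/2$.

\begin{corollary}[Data-dependent hashing]\label{cor:hash}
Let $c\ge1$.
\begin{enumerate}
\item[(a)] Let $S$ be a supermodular similarity, let $r>0$, and let $\mu$ be dispersed at scale $cr$. There is a random $h:\mathcal{P}(V)\to\{0,1\}$ whose two classes always have $\mu$-measure at least $1/10$, and such that
\[
\Pr[h(X)\ne h(Y)]=O\Big(\sqrt{\frac{\log\log n}{c}}\Big)\qquad\text{whenever }d(X,Y)\le r .
\]
\item[(b)] For infinitely many $n$, there are a metric supermodular similarity and a distribution $\mu$, dispersed at scale $1$, with the following property. For every random hash $h$ with any range, some pair with $d(X,Y)\le1/c$ satisfies
\[
\Pr[h(X)=h(Y)]\le\Pr_{h,\ X',Y'\sim\mu}[h(X')=h(Y')]+2e^{-\Omega(\log\log n/c)} .
\]
\end{enumerate}
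\end{corollary}
\begin{proof}
For (a), let $\nu$ be a symmetric distribution on pairs with $d\le r$. By the minimax theorem, it suffices to find one balanced $h$ that separates pairs of total $\nu$-measure within the stated bound. Let $\sigma$ be the sum of $\mu$ and the marginal of $\nu$, and start with $\Omega$ equal to the support of $\sigma$.

While $\mu(\Omega)>9/10$, consider the chain on $\Omega$ with $P(X,Y)=\nu(X,Y)/\sigma(X)$ for $X\ne Y$, completed by loops. It is reversible with respect to $\pi=\sigma/\sigma(\Omega)$, and $\pi\ge\mu/2$ on $\Omega$. Hence
\[
\E_\pi\,d\ge\tfrac14\big(\tfrac12-\tfrac15\big)cr,\qquad \E_P\,d\le\tfrac{10}9r .
\]
Theorem~\ref{thm:upper} gives $1-\lambda_2=O(\log\log n/c)$. By Cheeger's inequality \cite{SJ}, the conductance is at most $\sqrt{2(1-\lambda_2)}$. So $\Omega$ splits into nonempty parts with
\[
\nu(\Omega'\times\Omega'')\le\Phi\min\{\sigma(\Omega'),\sigma(\Omega'')\},\qquad\Phi=O\big(\sqrt{\log\log n/c}\big).
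\]
Remove the part of smaller $\mu$-measure and repeat. At the end, the removed sets have total $\mu$-measure between $1/10$ and $3/5$. Let $h$ be the indicator of their union. Since $\sigma$ has total mass $2$, the separated pairs have $\nu$-measure at most $4\Phi$.

For (b), let $\mu$ be uniform on the sets $X_u$ of Theorem~\ref{thm:lower}, and let $t=\lfloor\log\log N/(Cc)\rfloor$ with $C$ as in that theorem. The ends $u,v$ of a stationary walk of $t$ steps satisfy $d(X_u,X_v)\le1/c$. A class of $h$ with measure $p$ contains both ends with probability at most $p^2+(3/4)^tp$. Sum over the classes and average over $h$.
\end{proof}

\begin{remark}
Part (b) bounds the difference between two collision probabilities. It does not exclude a hash for which both probabilities are small and their ratio is large, and it is not a lower bound for near neighbor search.
\end{remark}

\end{document}
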